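\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cube}{\mathcal{Q}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\half}{\tfrac12}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Vapprox}{\widetilde{V}}
\newcommand{\Gapprox}{\widetilde{G}}
\newcommand{\Qapprox}{\widetilde{Q}}
\newcommand{\BlackBox}{\rule{1.5ex}{1.5ex}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newdefinition{rmk}{Remark}
\newproof{pf}{Proof}

\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{The Saturation of Locally Extremal Trajectories, and its Relationship to Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This theoretical paper concerns control problems in which bounded actions enter the dynamics linearly and time is discretised with a small step $h$. Fairbank and Alonso showed that a greedy trajectory whose value-gradients have been learned is locally extremal, and that it is locally optimal if all of its actions are saturated. We ask how often they are all saturated.

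To a regular bang-bang extremal of the continuous-time problem, with $k$ switchings, we attach a symmetric $k\times k$ matrix $L$. When the step or the start state is sampled without resonance, the nearby discrete extremals have a limit law as $h\to0$. In this law, the mean number that are unsaturated at exactly the switchings in a set $U$ is $|\det L_U|/|\det(I+L)|$. No second-order optimality condition is assumed. For linear dynamics with a concave terminal reward, the unsaturated switchings of the optimal trajectory converge to a determinantal point process, and the probability of full saturation tends to the factor by which optimal feedback contracts volume. In non-concave problems, every regular saddle produces fully saturated local optima with positive limiting probability.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In reinforcement learning an agent with state $x_t$ picks actions $a_t$ in order to collect as much reward as it can. Suppose that the agent is a vehicle with a bounded thruster. Thrust enters the equations of motion linearly, so Pontryagin's maximum principle \cite{pontryagin} typically prescribes \emph{bang-bang} control: the thrust stays at one of its limits, and jumps to the other at a few switching times. A computer, however, works with a model $x_{t+1}=f(x_t,a_t)$ in which each action is held for a time $h$.

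Value-gradient learning (VGL) \cite{fairbank08,FA}, which extends Werbos' Dual Heuristic Programming \cite{werbos}, solves such problems by learning the gradient of a value function along a greedy trajectory. Fairbank and Alonso \cite[Theorem 1]{FA} proved that when this succeeds, the result is a locally extremal trajectory (LET). They deduced that it is locally \emph{optimal} if every action is \emph{saturated}, that is, held against its limit by a non-zero derivative \cite[Corollary 1]{FA}. They then appealed to the bang-bang principle to suggest that this often happens \cite[Remark 1]{FA}. Their corollary concerns the discrete model, whereas the principle concerns continuous time. So we ask: \emph{when the continuous-time solution is bang-bang and $h$ is small, how often is a LET fully saturated?}

It is well known that a step near a switching time may carry an intermediate action. One might expect that it nearly always does, since switching times rarely fall on the grid. One might equally expect that it hardly ever does, since the reward is almost linear in any single action. Both expectations turn out to be wrong.

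The closest earlier work is on discretisation error. First-order error bounds for Euler's method are known for linear-quadratic bang-bang problems \cite{ABGL} and, under second-order sufficient conditions, for nonlinear control-affine problems \cite{AFS,OV}. Persistence of the arc structure is studied in \cite{felgenhauer}, and convergence of sampled-data states and costates in \cite{BT}. These results cover some switching structures that we exclude, but they do not decide whether an individual action at a switching is saturated, since that action is no larger in $L^1$ than the error they allow. For regular extremals we resolve the problem at this scale, and we replace the error bound by a limit law. We also treat extremals that are not optimal. Fixed grids are known to cause wrong derivatives and spurious optima when the differential equation is discontinuous in the state \cite{SA}; our models are smooth.

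The proof leads to a periodic arrangement of parallelepipeds whose volumes are principal minors. Decompositions of this kind are known in linear complementarity \cite{STW}, for zonotopes \cite{DF}, and as signed tilings \cite{DM}. Zonotope tilings were used to sample determinantal point processes in \cite{GBV}. To our knowledge, their appearance in time discretisation, and the resulting law for saturation, are new.

The main results are these.
\begin{itemize}
\item For additive control and any $h$, fully saturated LETs cannot contract volume faster than the uncontrolled model can (Theorem \ref{thm:volume}).
\item Near a regular extremal of a nonlinear problem, the LETs correspond to those parallelepipeds which contain one particular point, up to a vanishing margin at their boundaries (Theorem \ref{thm:tiles}).
\item The LETs therefore obey a determinantal limit law (Theorem \ref{thm:law}). Full saturation can be rare at a true optimum and yet almost certain at a saddle.
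\item For linear dynamics and a strongly concave terminal reward, the derivative of the optimal value-gradient does not converge to its continuous-time counterpart, although its limit law has the correct mean (Theorem \ref{thm:sens}).
\end{itemize}

Section \ref{sec:defs} gives the definitions and Section \ref{sec:volume} the volume bound. Section \ref{sec:local} describes the LETs near an extremal, and Section \ref{sec:law} derives their law and discusses examples. Section \ref{sec:conc} concludes. One estimate is deferred to the appendix.

\section{Locally Extremal Trajectories in Bang-Bang Problems}\label{sec:defs}

This section defines the discrete model and its LETs, and then the continuous-time extremals with which we compare them.

\subsection{Preliminary Definitions}

{\noindent\bf The control problem.} The state $x\in\Real^n$ evolves for $s\in[0,T]$, from a given $x_0$, by
\[
\dot x=g(x,a)=g_0(x)+\sum_{j=1}^m a^jg_j(x),\qquad a\in[-1,1]^m .
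\]
The total reward is $\phi(x(T))$. The functions $g_j$ and $\phi$ are smooth. Time dependence, and running rewards that are affine in $a$, can be included by adding state components.

{\noindent\bf Notation.} Jacobians have the usual orientation, which is the transpose of that in \cite{FA}. For a square matrix $K$, the principal submatrix on an index set $U$ is $K_U$. The empty matrix has determinant $1$ and counts as positive definite.

{\noindent\bf The model function.} With $F$ steps of length $h=T/F$, the model is
\[
x_{t+1}=f(x_t,a_t)=x_t+hg(x_t,a_t)+h^2q(x_t,a_t,h),
\]
where $q$ is smooth up to $h=0$. We assume that
\begin{equation}\label{eq:scheme}
\frac{\partial^2q}{\partial(a^j)^2}(x,a,0)=\partial_xg_j(x)\,g_j(x),\qquad j=1,\dots,m .
\end{equation}
This holds for the exact flow with the action held constant, and for every Runge--Kutta method of order at least two, since then $q(x,a,0)=\half\partial_xg\,g$. It holds for Euler's method when $\partial_xg_j\,g_j=0$, as for linear systems and for mechanical systems driven by forces.

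{\noindent\bf Total reward and value-gradients.} Write $R(x_0,a_0,\dots,a_{F-1})=\phi(x_F)$. In the episodic setting of \cite{FA}, this reward is paid in one extra step that has no action. Along any trajectory put
\[
G_F=\nabla\phi(x_F),\qquad G_t=\partial_xf(x_t,a_t)^TG_{t+1}.
\]
Then $\partial R/\partial a_t=\partial_af(x_t,a_t)^TG_{t+1}$.

\subsection{Saturated Actions}\label{sec:sat}

A trajectory is a \emph{LET} if each action component satisfies one of two conditions:
\begin{itemize}
\item $\partial R/\partial a_t^j=0$, and the component is called \emph{unsaturated};
\item $\partial R/\partial a_t^j\ne0$ and $a_t^j$ equals its sign, and the component is called \emph{saturated}.
\end{itemize}
A LET is \emph{fully saturated} if all of its components are saturated. It is then a strict local maximum of $R$ over the admissible actions.

These definitions do not mention the approximate value function $\Vapprox$. The connection is as follows. The greedy policy maximises $\Qapprox(x,a)=\Vapprox_{t+1}(f(x,a))$. The VGL objective asks the gradients $\Gapprox_t=\nabla\Vapprox_t(x_t)$ to equal their targets along the greedy trajectory. By Lemma 5 and Theorem 1 of \cite{FA}, this forces $\Gapprox_t=G_t$ and $\partial\Qapprox/\partial a_t=\partial R/\partial a_t$, for any value of the bootstrapping parameter $\lambda$. So the trajectory is a LET, and saturation here agrees with saturation in \cite{FA}.

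Conversely, suppose that $f$ is affine and injective in $a$. Given any LET, take $\Vapprox_t(x)=G_t\cdot x-|x-x_t|^2$. Then $\Qapprox$ is strictly concave in $a$, and the LET conditions say that $a_t$ maximises it. The target for $\lambda=0$ is $\partial_xf^T\Gapprox_{t+1}=\Gapprox_t$. So every LET meets the VGL(0) objective for some $\Vapprox$.

\subsection{Regular Extremals}

{\noindent\bf Switching functions.} In continuous time the pair $\zeta=(x,G)$ obeys
\[
\dot\zeta=X(\zeta,a)=\bigl(g(x,a),\,-\partial_xg(x,a)^TG\bigr),\qquad G(T)=\nabla\phi(x(T)).
\]
The switching function $\sigma_j(\zeta)=G\cdot g_j(x)$ has time derivative
\begin{equation}\label{eq:sigmadot}
\dot\sigma_j(\zeta,a)=G\cdot(\partial_xg_j\,g-\partial_xg\,g_j),
\end{equation}
which does not depend on $a^j$.

{\noindent\bf Switching times.} Let $a^*$ be a control with values in $\{-1,1\}^m$ and switching times $0<\tau_1<\dots<\tau_k<T$, where $k\ge1$. At $\tau_i$ a single component $j_i$ changes from $\eps_i$ to $-\eps_i$. Let $\zeta^*$ be its trajectory. Moving the switching times to $\theta$ gives a control $a^\theta$, a trajectory $\zeta^\theta$ and a smooth total reward $W(\theta)$. Delaying the $i$th switching displaces the state in the direction $2\eps_ig_{j_i}$, so
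\begin{equation}\label{eq:gradW}
\partial W/\partial\theta_i=2\eps_i\,\sigma_{j_i}(\zeta^\theta(\theta_i)).
\end{equation}
This reduction to switching times is standard; see \cite{ASZ}.

{\noindent\bf Regularity.} We call $a^*$ a \emph{regular extremal} if:
\begin{itemize}
\item[(E1)] $a^{*j}(s)\,\sigma_j(\zeta^*(s))>0$ for all $j$ and all $s\in[0,T]$, except at the switching times of component $j$;
\item[(E2)] $d_i=-2\eps_i\,\dot\sigma_{j_i}(\zeta^*(\tau_i),a^*(\tau_i))>0$ for each $i$;
\item[(E3)] $H=-\nabla^2W(\tau)$ is invertible.
\end{itemize}
By (E1), $\nabla W(\tau)=0$. The matrix $H$ may have any signature. Define
\begin{equation}\label{eq:L}
\begin{gathered}
D=\operatorname{diag}(d_i),\qquad K=H-D,\qquad L=D^{-1/2}KD^{-1/2},\\
p_U=\frac{|\det L_U|}{|\det(I+L)|}\quad\text{for }U\subseteq\{1,\dots,k\}.
\end{gathered}
\end{equation}

By the implicit function theorem, $\tau$ continues smoothly to nearby start states. Conditions (E2) and (E3) persist. So does (E1), by continuity away from the switchings and by monotonicity of $\sigma_{j_i}$ near them. We fix a small closed ball $\Ball$ of such start states. All the objects above are then functions of $x_0\in\Ball$, and all estimates below are uniform on $\Ball$.

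\section{The Volume Bound for Fully Saturated Trajectories}\label{sec:volume}

We begin with a global obstruction to full saturation. It needs no regularity assumption and holds for every time step.

\begin{thm}\label{thm:volume}
Let $f(x,a)=f_0(x)+Ba$, where $f_0$ is a diffeomorphism of $\Real^n$ with $|\det\partial_xf_0|\ge\kappa>0$. For a Borel set $\mathcal Y$, let $N(x_0)$ be the number of fully saturated LETs that start at $x_0$ and end in $\mathcal Y$. Then
\[
\int N(x_0)\,dx_0\le\kappa^{-F}\vol(\mathcal Y).
\]
\end{thm}

\begin{pf}
On a fully saturated LET, the pair $(x_{t+1},G_{t+1})$ determines $a_t=\operatorname{sign}(B^TG_{t+1})$, then $x_t=f_0^{-1}(x_{t+1}-Ba_t)$, and then $G_t$. Since $G_F=\nabla\phi(x_F)$, at most one fully saturated LET ends at any given point.

For $\alpha\in\{-1,1\}^{mF}$, let $O_\alpha$ be the set of start states from which $\alpha$ is a fully saturated LET ending in $\mathcal Y$. With the actions fixed at $\alpha$, the map $x_0\mapsto x_F$ is a diffeomorphism whose Jacobian determinant has modulus at least $\kappa^F$. The images of the sets $O_\alpha$ are disjoint subsets of $\mathcal Y$. Hence $\kappa^F\sum_\alpha\vol(O_\alpha)\le\vol(\mathcal Y)$. \BlackBox
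\end{pf}

Continuous-time extremals obey no such bound, because their switching times move with the start state. At $\theta=\tau$, let
\[
\Phi=\frac{\partial x^\theta(T)}{\partial x_0},\qquad Z=\frac{\partial x^\theta(T)}{\partial\theta},\qquad \Psi=\Phi+Z\frac{\partial\tau}{\partial x_0}.
\]
Thus $\Phi$ is the open-loop Jacobian and $\Psi$ is the Jacobian along the family of extremals. Links between this Jacobian and second-order conditions are classical \cite{NS}. We need the following exact form.

\begin{lem}\label{lem:jac}
For a regular extremal, $\det\Psi/\det\Phi=1/\det(I+L)$.
\end{lem}

\begin{pf}
Integrate $\zeta$ backwards from $(x,\nabla\phi(x))$ at time $T$, under $a^\theta$, and put $\Lambda_i(\theta,x)=2\eps_i\sigma_{j_i}(\zeta(\theta_i))$. This does not depend on $\theta_1,\dots,\theta_{i-1}$. So at the extremal, $J_\theta=\partial_\theta\Lambda$ is triangular with diagonal entries $-d_i$. Put $J_x=\partial_x\Lambda$. Differentiating $\nabla W(\theta)=\Lambda(\theta,x^\theta(T))$ gives
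\begin{equation}\label{eq:J}
-H=J_\theta+J_xZ,\qquad \frac{\partial\tau}{\partial x_0}=H^{-1}J_x\Phi .
\end{equation}
Therefore
\[
\frac{\det\Psi}{\det\Phi}=\det(I+ZH^{-1}J_x)=\frac{\det(H+J_xZ)}{\det H}=\frac{\det D}{\det H},
\]
and $\det H=\det D\,\det(I+L)$. \BlackBox
\end{pf}

\subsection{Discussion}

A saturated action does not respond to a small change of state \cite[Lemma 1]{FA}, so a fully saturated trajectory has no local feedback. Theorem \ref{thm:volume} shows that jumps between different saturated sequences cannot make up for this. For example, let $f_0$ preserve volume, and suppose that the optimal trajectories carry a set $\mathcal X$ into a small target $\mathcal Y$. Then the fraction of $\mathcal X$ from which an optimal trajectory is fully saturated is at most $\vol(\mathcal Y)/\vol(\mathcal X)$, however small $h$ is. By Lemma \ref{lem:jac}, $p_\emptyset$ is the infinitesimal version of this ratio. We will show that it is the exact limiting frequency.

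\section{The Locally Extremal Trajectories Near a Regular Extremal}\label{sec:local}

In this section we reduce the LET conditions, which involve $mF$ variables, to a piecewise linear problem in $k$ variables.

Put $\zeta_t=(x_t,G_t)$ and $S_t^j=h^{-1}\partial R/\partial a_t^j$. Solving the recursion for $G_{t+1}$ gives, near the extremal and for small $h$,
\begin{align}
\zeta_{t+1}&=\zeta_t+hX(\zeta_t,a_t)+h^2Y(\zeta_t,a_t,h),\label{eq:zeta}\\
S_t^j&=\sigma_j(\zeta_t)+h\,\nu_j(\zeta_t,a_t,h),\label{eq:S}
\end{align}
where $Y$ and $\nu_j$ are smooth, and
\[
\nu_j(\zeta,a,0)=G\cdot\bigl(\partial_{a^j}q(x,a,0)-\partial_xg(x,a)\,g_j(x)\bigr).
\]
By Eq. \ref{eq:scheme}, \emph{$\nu_j(\zeta,a,0)$ does not depend on $a^j$}. This is the only use of that assumption.

{\noindent\bf Nearby trajectories.} Choose $\omega>0$ so small that the windows $I_i=[\tau_i-\omega,\tau_i+\omega]$ are disjoint and lie in $(0,T)$, and that $-2\eps_i\dot\sigma_{j_i}\ge d_i/2$ on $I_i$ along the extremal. Step $t$ belongs to window $i$ if $th\in I_i$. An action sequence, regarded as a step function, is \emph{nearby} if $\int_0^T|a-a^*|\,ds\le\rho$. Here $\rho>0$ is sufficiently small, but independent of $h$.

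{\noindent\bf Staircases.} For $y\in\Real^k$ with all $|hy_i-\tau_i|\le3\omega/4$, the \emph{staircase} $a[y]$ is obtained by averaging $a^\theta$ over each step, where $\theta=hy$. In window $i$, its component $j_i$ is
\[
\eps_i\ \text{ if }t\le y_i-1,\qquad
\eps_i\bigl(2(y_i-t)-1\bigr)\ \text{ if }y_i-1\le t\le y_i,\qquad
-\eps_i\ \text{ if }t\ge y_i .
\]
We write $\Gamma_{i,t}(y)$ for the value of $2\eps_iS_t^{j_i}/h$ on $a[y]$.

{\noindent\bf Labels and types.} A \emph{label} is a point $c\in(\half\Int)^k$, and its \emph{type} is $U(c)=\{i:c_i\notin\Int\}$. A staircase has label $c$ if
\begin{equation}\label{eq:label}
\begin{aligned}
&|y_i-c_i|\le\half\ \text{ and }\ \Gamma_{i,c_i-1/2}(y)=0&&\text{for }i\in U(c),\\
&y_i=c_i\ \text{ and }\ \Gamma_{i,c_i-1}(y)>0>\Gamma_{i,c_i}(y)&&\text{for }i\notin U(c).
\end{aligned}
\end{equation}

\begin{lem}\label{lem:stair}
For small $h$, the nearby LETs are exactly the nearby staircases that have a label. The label is unique. A LET of type $U$ has one unsaturated component in window $i$ for each $i\in U$, and no others.
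\end{lem}

\begin{pf}
Take any nearby sequence. Since $X$ is affine in $a$, the points $\zeta^*(th)$ satisfy Eq. \ref{eq:zeta}, with the step averages of $a^*$ as actions, up to $O(h^2)$. Gronwall's inequality, applied forwards to $x$ and then backwards to $G$, gives $\zeta_t-\zeta^*(th)=O(\rho+h)$. In particular all trajectories considered stay in a fixed compact set. For small $\rho$ and $h$ there are two consequences.

First, by (E1) and Eq. \ref{eq:S}, $S_t^j$ has the sign of $a^{*j}(th)$ whenever $th$ is at least $\omega/2$ from the switching times of component $j$.

Second, suppose that in window $i$ all components other than $j_i$ agree with $a^*$. Then consecutive actions in the window differ only in component $j_i$, on which $\nu_{j_i}(\zeta,a,0)$ does not depend. Hence
\[
S_{t+1}^{j_i}-S_t^{j_i}=h\,\dot\sigma_{j_i}(\zeta_t,a_t)+O(h^2).
\]
By Eq. \ref{eq:sigmadot} and the choice of $\omega$, $\eps_iS_t^{j_i}$ is strictly decreasing in the window.

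On a LET, the first consequence fixes every component except $j_i$ in the middle half of each window $i$. The second then applies. So $\eps_iS_t^{j_i}$ is first positive, then zero for at most one step, and then negative. The LET is therefore a staircase, and it satisfies Eq. \ref{eq:label} for exactly one $c$. Conversely, for a nearby staircase with a label, the same two consequences give every sign required of a LET. \BlackBox
\end{pf}

\begin{lem}\label{lem:exp}
Every nearby LET $a[y]$ has $y-\tau/h=O(1)$. Moreover there is a vector $\beta\in\Real^k$, continuous in $x_0$ and independent of $h$, such that with
\[
z=\tau/h+\beta
\]
we have
\begin{equation}\label{eq:exp}
\Gamma_{i,t}(y)=(Hz-Ky)_i-d_i(t+\half)+O(h)
\end{equation}
whenever $y-\tau/h$ and $t-\tau_i/h$ stay bounded. In this range, $\Gamma_{i,t}$ is smooth on each closed unit cube of the integer lattice, and there $\partial\Gamma_{i,t}/\partial y_l=-K_{il}+O(\sqrt h)$.
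\end{lem}

The proof is in \ref{app:exp}. The vector $\beta$ is the bias caused by the integration method, and its value will not matter.

{\noindent\bf Tiles.} Let $\Cube=[-\half,\half]^k$, and let $P_U$ be the coordinate projection of $\Real^k$ onto the coordinates in $U$. Put
\[
M(U)=KP_U+D(I-P_U),\qquad \Pi(U)=H^{-1}M(U)\,\Cube .
\]
The \emph{tile} with label $c$ is the parallelepiped $c+\Pi(U(c))$. Tiles may be degenerate and may overlap.

\begin{lem}\label{lem:cover}
The volume of $\Pi(U)$ is $p_U$, and the tiles cover $\Real^k$.
\end{lem}

\begin{pf}
Expanding along the columns outside $U$ gives
\[
\det M(U)=\det K_U\prod_{i\notin U}d_i=\det L_U\,\det D,
\]
which proves the first claim.

For the second, consider the plane curve of pairs $(y,\psi)$ such that $|y-\psi|\le\half$ and either $y\in\Int$ or $\psi\in\Int+\half$. It is parameterised continuously by $u=(y+\psi)/2\in\Real$. Apply this parameterisation to each coordinate of $u\in\Real^k$. The map $u\mapsto H^{-1}(Ky+D\psi)$ differs from the identity by a bounded continuous function, so it is onto by Brouwer's theorem.

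Given $z$, take a preimage. Put $c_i=y_i$ if $y_i\in\Int$, and $c_i=\psi_i$ otherwise. Then $H(z-c)=K(y-c)+D(\psi-c)$, which lies in $M(U(c))\,\Cube$. \BlackBox
\end{pf}

\begin{thm}\label{thm:tiles}
Fix $\delta>0$. For all sufficiently small $h$, the following hold for every $x_0\in\Ball$ and every label $c$, with $U=U(c)$.
\begin{itemize}
\item[(i)] If $z$ is at distance at least $\delta$ from the tile with label $c$, then no nearby LET has label $c$.
\item[(ii)] If $|\det L_U|\ge\delta$, then at most one nearby LET has label $c$.
\item[(iii)] If the tile contains the ball of radius $\delta$ about $z$, then exactly one nearby LET has label $c$. It satisfies
\begin{equation}\label{eq:y}
y=c+P_Ue+O(h),\qquad\text{where }e=M(U)^{-1}H(z-c).
\end{equation}
Its unsaturated components lie in $(-1,1)$. It is a strict local maximum of $R$ if $L_U$ is positive definite, and is not a local maximum otherwise.
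\end{itemize}
\end{thm}

\begin{pf}
By Lemma \ref{lem:exp} we need only consider labels within a bounded distance of $z$. Put $b=H(z-c)-K(y-c)$. Since $H=D+K$, Eq. \ref{eq:exp} becomes
\begin{equation}\label{eq:b}
\Gamma_{i,t}(y)=b_i-d_i(t+\half-c_i)+O(h).
\end{equation}

(i) Suppose that a LET has label $c$. By Eqs. \ref{eq:label} and \ref{eq:b}, $b_i=O(h)$ for $i\in U$, and $|b_i|\le d_i/2+O(h)$ for $i\notin U$. Put $\hat e_i=y_i-c_i$ for $i\in U$, and $\hat e_i=b_i/d_i$ for $i\notin U$. Then $\hat e$ is within $O(h)$ of $\Cube$, and $H(z-c)=M(U)\hat e+O(h)$. So $z$ is within $O(h)$ of the tile.

(ii) Write $y=c+u$, with $u\in[-\half,\half]^U$ extended by zeros. Let $\gamma(u)=(\Gamma_{i,c_i-1/2}(c+u))_{i\in U}$. By Lemma \ref{lem:exp} its Jacobian is $-K_U+O(\sqrt h)$ throughout this cube. Since $K_U^{-1}$ is bounded, the map $u\mapsto u+K_U^{-1}\gamma(u)$ has Lipschitz constant less than $1$ for small $h$. So $\gamma$ has at most one zero.

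(iii) The hypothesis bounds $|\det L_U|$ from below, and it bounds from below the distance from $e\in\Cube$ to the boundary of $\Cube$. Both bounds are uniform for fixed $\delta$. The $U$-components of $H(z-c)=M(U)e$ are $K_Ue_U$, so Eq. \ref{eq:b} gives
\[
u+K_U^{-1}\gamma(u)=e_U+O(h).
\]
The contraction in (ii) therefore maps the cube into its interior. Its fixed point is the unique zero of $\gamma$, and satisfies Eq. \ref{eq:y}. At this point $b_i=d_ie_i+O(h)$ for $i\notin U$, so the strict inequalities of Eq. \ref{eq:label} hold. The staircase is nearby, because $hy-\tau=O(h)$. By Lemma \ref{lem:stair} it is a LET.

For $i\in U$ we have $\partial R(a[y])/\partial y_i=h^2\Gamma_{i,c_i-1/2}(y)$. So the Hessian of $R$ in the unsaturated components, in the coordinates $y_i$, is $-h^2(K_U+O(\sqrt h))$. This is non-singular and has the signature of $-L_U$. All other components are at their limits with non-zero outward derivative. The usual second-order conditions for a maximum over a box now give the last claim. \BlackBox
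\end{pf}

\section{The Relationship of Saturation to Determinantal Point Processes}\label{sec:law}

The tiles do not depend on $h$, and their arrangement is $\Int^k$-periodic. So what matters is $z$ modulo $\Int^k$, which records where the switching times fall relative to the grid. We give a meaning to ``how often'' by either of two sampling schemes.

\begin{itemize}
\item[(A)] \emph{Varying the time step.} The start state is fixed, and $1,\tau_1/T,\dots,\tau_k/T$ are linearly independent over the rationals. The number of steps $F$ is uniform on $\{F_0,\dots,2F_0\}$, and $F_0\to\infty$.
\item[(B)] \emph{Varying the start state.} The start state has a fixed distribution on $\Ball$, under which $\ell\cdot\tau(x_0)$ has a density for every non-zero $\ell\in\Int^k$. We let $F\to\infty$.
\end{itemize}
The condition in (A) excludes a null set of vectors $\tau$. The condition in (B) holds if $x_0$ has a density and each $\ell\cdot\tau$ has non-zero gradient almost everywhere. It does not require $k\le n$.

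Let $N_U$ be the number of nearby LETs of type $U$, and let $n_U(z)$ be the number of tiles of type $U$ that contain $z$. Let $\xi$ be uniform on $\Real^k/\Int^k$ and independent of $x_0$.

\begin{thm}\label{thm:law}
For a regular extremal, under either sampling scheme, the following hold.
\begin{itemize}
\item[(i)] Jointly with $x_0$, the counts $(N_U)_U$ converge in distribution to $(n_U(\xi))_U$, and
\[
\Ex[\,n_U(\xi)\mid x_0\,]=\frac{|\det L_U|}{|\det(I+L)|}.
\]
If $\det L_U\ne0$ on the support of $x_0$, then also $\Ex N_U\to\Ex p_U$. In particular, the mean number of fully saturated nearby LETs tends to $\Ex\,|\det\Psi/\det\Phi|$.
\item[(ii)] With probability tending to $1$ there is a nearby LET, and the locally optimal ones are exactly those whose type has $L_U$ positive definite.
\item[(iii)] The nearby LET is unique with probability tending to $1$ if and only if $L$ is almost surely positive semi-definite. In that case its type $\mathbf U$ and its switching times $\theta=hy$ have a joint limit law which, given $x_0$, is
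\begin{equation}\label{eq:dpp}
\Prob(\mathbf U=U)=\frac{\det L_U}{\det(I+L)},\qquad
\frac{\theta-\tau}{h}=\beta+H^{-1}De',
\end{equation}
where $e'$ is uniform on $\Cube$ and independent of $\mathbf U$.
\end{itemize}
\end{thm}

\begin{pf}
We first show that $(x_0,z\bmod\Int^k)$ converges in distribution to $(x_0,\xi)$. It suffices to show that
\[
\Ex\bigl[\chi(x_0)\exp(2\pi\mathrm i\,\ell\cdot z)\bigr]\to0
\]
for continuous $\chi$ and non-zero $\ell\in\Int^k$. Under (A) this is an average of a geometric progression whose ratio $\exp(2\pi\mathrm i\,\ell\cdot\tau/T)$ is not $1$, as in Weyl's equidistribution theorem. Under (B), weight the law of $x_0$ by the bounded function $\chi\exp(2\pi\mathrm i\,\ell\cdot\beta)$ and push it forward by $\ell\cdot\tau$. The result has an integrable density, so the Riemann--Lebesgue lemma applies.

Let $\Delta(x_0,z)$ be the distance from $z$ to the union of the sets $c+H^{-1}M(U(c))\,\partial\Cube$. These sets are the boundaries of the non-degenerate tiles and the whole of the degenerate ones. The function $\Delta$ is continuous and periodic in $z$, and for each $x_0$ it is positive for almost every $z$. Hence
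\[
\limsup\Prob\bigl(\Delta(x_0,z)\le\delta\bigr)\le\Prob\bigl(\Delta(x_0,\xi)\le\delta\bigr),
\]
and the right side tends to $0$ with $\delta$. When $\Delta>\delta$, every label falls under part (i) or part (iii) of Theorem \ref{thm:tiles}. So with probability tending to $1$, the nearby LETs correspond one-to-one to the tiles that contain $z$, and have the properties listed in Theorem \ref{thm:tiles}(iii). With Lemma \ref{lem:cover}, this proves (ii).

Each $n_U$ is locally constant in $(x_0,z)$ where $\Delta>0$, so the convergence in (i) follows from the continuous mapping theorem. The labels of type $U$ form one coset of $\Int^k$. Hence the integral of $n_U$ over the torus is $\vol\Pi(U)=p_U$. If $\det L_U\neq0$ on the compact support of $x_0$, then $N_U$ is uniformly bounded for small $h$, by Lemma \ref{lem:exp} and Theorem \ref{thm:tiles}(ii). So its mean converges too. Taking $U=\emptyset$ and using Lemma \ref{lem:jac} completes (i).

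For (iii), Lemma \ref{lem:cover} gives $\sum_Un_U\ge1$. So this sum equals $1$ almost everywhere if and only if $\sum_Up_U=1$. Now
\[
\det(I+L)=\sum_U\det L_U\qquad\text{and}\qquad\det L_\emptyset=1 .
\]
Thus $\sum_Up_U=1$ if and only if every principal minor of $L$ is non-negative. Since $L$ is symmetric, this means that $L$ is positive semi-definite.

In that case the type $U$ and the coordinate $e$ of Eq. \ref{eq:y} are continuous functions of $(x_0,z)$ where $\Delta>0$. At $z=\xi$, the probability of type $U$ with $e$ in a set $E\subseteq\Cube$ is $\vol(H^{-1}M(U)E)=p_U\vol(E)$. So in the limit $e$ is uniform and independent of the type. The same is then true of $e'=(2P_U-I)e$, which only changes signs. Finally, Eq. \ref{eq:y} gives
\[
H(y-z)=(HP_U-M(U))e+O(h)=De'+O(h),
\]
and $(\theta-\tau)/h=\beta+(y-z)$. \BlackBox
\end{pf}

\begin{rmk}
The law of $\mathbf U$ in Eq. \ref{eq:dpp} is the determinantal point process known as the $L$-ensemble \cite{KT}. Its inclusion probabilities are the principal minors of $L(I+L)^{-1}$. In particular, being unsaturated at one switching can only make it less likely to be unsaturated at another.
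\end{rmk}

\begin{cor}\label{cor:saddle}
Under either sampling scheme, every regular extremal has, with positive limiting probability, a fully saturated LET within $O(h)$ of it in $L^1$. If $H$ has a negative eigenvalue, then this strict local optimum is beaten by another nearby trajectory, by a margin that does not tend to zero with $h$.
\end{cor}

\begin{pf}
The first claim holds because $p_\emptyset>0$. If $H$ has a negative eigenvalue, there is a $\theta$ arbitrarily close to $\tau$ with $W(\theta)>W(\tau)$. By Eq. \ref{eq:err} in the appendix, the staircase $a[\theta/h]$ earns $W(\theta)+O(h)$, while the LET earns $W(\tau)+O(h)$. \BlackBox
\end{pf}

\begin{cor}\label{cor:concave}
Let $g(x,a)=Ax+Ba$, let $\phi$ be concave, and let $f$ be either Euler's method or the exact flow. For a regular extremal put $C=-\nabla^2\phi(x^*(T))$. Then $K=Z^TCZ$. Under either sampling scheme, with probability tending to $1$, the discrete problem has just one LET, which is its global optimum. This LET has the limit law of Eq. \ref{eq:dpp}, in which the probability of full saturation is $\det\Psi/\det\Phi$.
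\end{cor}

\begin{pf}
Let $B_j$ be the $j$th column of $B$. The $i$th column of $Z$ is $2\eps_i\exp(A(T-\tau_i))B_{j_i}$. In the proof of Lemma \ref{lem:jac},
\[
\Lambda_i(\theta,x)=2\eps_i\,\nabla\phi(x)\cdot\exp(A(T-\theta_i))B_{j_i}.
\]
So $J_\theta=-D$ and $J_x=-Z^TC$, and Eq. \ref{eq:J} gives $K=Z^TCZ$. This is positive semi-definite, so Theorem \ref{thm:law}(iii) applies. Since $R$ is concave in the actions, its LETs are its global maximisers, and they form a convex set. The unique nearby LET is an isolated point of this set, so it is the whole set. \BlackBox
\end{pf}

We next find how the optimal trajectory responds to a change of start state. Let $Z_U$ be the matrix of columns of $Z$ indexed by $U$. When $p_U>0$, put
\[
\Psi_U=(I-Z_UK_U^{-1}Z_U^TC)\,\Phi .
\]
The first factor is a projection of rank $n-|U|$.

\begin{thm}\label{thm:sens}
In Corollary \ref{cor:concave}, suppose also that $C$ is positive definite. With probability tending to $1$, the optimal discrete trajectory is differentiable at $x_0$, and
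\[
\frac{\partial x_F}{\partial x_0}-\Psi_{\mathbf U}\to0,\qquad
\frac{\partial G_0}{\partial x_0}+\Phi^TC\,\Psi_{\mathbf U}\to0
\]
in probability. The corresponding continuous-time derivatives are $\Psi$ and $-\Phi^TC\Psi$. No $\Psi_U$ equals $\Psi$, but $\sum_Up_U\Psi_U=\Psi$.
\end{thm}

\begin{pf}
Work on the event $\Delta>\delta$ from the proof of Theorem \ref{thm:law}. The saturated components have non-zero derivatives, and the Hessian in the others is negative definite. By the implicit function theorem the optimum moves smoothly with $x_0$, and locally keeps its label. Since $f$ is affine, locally
\[
x_F=\hat\Phi x_0+\hat Z\theta_U+\text{constant},\qquad \hat Z^T\nabla\phi(x_F)=0,
\]
with constant matrices $\hat\Phi=\Phi+O(h)$ and $\hat Z=Z_U+O(h)$. Differentiating these two equations gives $\partial x_F/\partial x_0=\Psi_U+O(h)$. The formula for $G_0=\hat\Phi^T\nabla\phi(x_F)$ follows, as does its continuous-time counterpart.

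By Eq. \ref{eq:J}, $\Psi=(I-ZH^{-1}Z^TC)\Phi$. The identity
\[
\det(D+Z^TCZ)=\sum_U\det(Z_U^TCZ_U)\prod_{i\notin U}d_i
\]
holds for all matrices $C$. At our positive definite $C$, a term vanishes only if the columns of $Z_U$ are dependent, and then it vanishes identically. Differentiating with respect to $C$ and dividing by $\det H$ gives
\[
ZH^{-1}Z^T=\sum_{U:\,p_U>0}p_U\,Z_UK_U^{-1}Z_U^T,
\]
which is a version of a known expectation formula for determinantal sampling \cite{MDK}. Hence $\sum_Up_U\Psi_U=\Psi$.

Finally, (E1) implies $Z\ne0$, so $0<\det\Psi/\det\Phi<1$ by Lemma \ref{lem:jac}. But $\det\Psi_U/\det\Phi$ is always $0$ or $1$. \BlackBox
\end{pf}

\subsection{Discussion}

{\noindent\bf A true optimum that is rarely saturated.} Take the double integrator $\dot x^1=x^2$, $\dot x^2=a$, with $\phi=-\half|x|^2$, and an extremal with one switching. Here $\sigma(s)=-(T-s)x^1(T)-x^2(T)$, so $d_1=2|x^1(T)|$. Also $K=4(1+(T-\tau)^2)$. Using $\sigma(\tau)=0$, the limiting probability of full saturation is
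\[
p_\emptyset=\frac{|x(T)|}{|x(T)|+2\bigl(1+(T-\tau)^2\bigr)^{3/2}} .
\]
If the last arc lasts one time unit and the target is missed by $0.1$, this is about $1.7\%$. The more closely the target is approached, the less often saturation certifies the optimum.

{\noindent\bf A saddle that is almost always saturated.} Take $\dot x=a$, integrated exactly, with reward $\int_0^Tx\,ds+\half x(T)^2$ and $x_0\in(-T,0)$. Switching from $1$ to $-1$ at time $\theta$ earns $(\theta+x_0)^2$ plus a constant. So $\tau=-x_0$ is the \emph{worst} switching time. It is nevertheless a regular extremal, with $\sigma(s)=\tau-s$, $d_1=2$, $H=-2$ and $L=-2$. Thus $p_\emptyset=1$.

This can be checked directly. For a switching at a grid time $\theta$ we have $S_t=2\theta-\tau-(t+\half)h$. So an interior grid time gives a fully saturated LET exactly when $|\theta-\tau|<h/2$. Of all the sequences that switch once from $1$ to $-1$, the one with the least reward is therefore a strict local maximum, apart from ties and end effects. This is consistent with Corollary 1 of \cite{FA}, since moving the switching by one step is a large change to one action. By Section \ref{sec:sat}, this trajectory meets the VGL(0) objective for a suitable $\Vapprox$.

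{\noindent\bf A consequence for the function approximator.} In the setting of Corollary \ref{cor:concave}, suppose that each $\Vapprox_t$ is convex in $x$. For example it could be affine, storing just one gradient per time step. Then $\Qapprox$ is convex in $a$, so an action component in $(-1,1)$ can be greedy only through a tie. With limiting probability $1-p_\emptyset$, the only LET has such a component. In that event no choice of weights meets the VGL objective with unique greedy actions, although the approximator can represent every $G_t$. So the approximator needs curvature even though only its gradient is trained.

\section{Conclusions and Further Work}\label{sec:conc}

We have determined how often locally extremal trajectories are fully saturated near a regular bang-bang extremal. Their limiting mean number is $1/|\det(I+L)|$, which is the factor by which feedback along the extremals changes volume. The other patterns of saturation are counted by the other principal minors of $L$. The same formula holds at optima and at saddles, so full saturation on a fine grid does not show that the switching times are locally best.

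Several cases are not covered. If the switching times are resonant, as for a harmonic oscillator with three or more switchings, then Theorem \ref{thm:tiles} still applies but $z$ is not equidistributed on the whole torus. We have not treated simultaneous switchings, singular arcs, terminal constraints or a free final time. Nor have we treated Euler's method when $\partial_xg_j\,g_j\neq0$, where an action affects its own switching function at leading order and the proof of Lemma \ref{lem:stair} no longer applies. Finally, when there are several LETs, our results do not say which one a given weight update will find.

\appendix

\section{Proof of Lemma \ref{lem:exp}}\label{app:exp}

{\noindent\bf The error of a staircase.} We use the usual expansion of the global error of a one-step method \cite[Section II.8]{HNW}, allowing for the switchings. Take a staircase $a[y]$, put $\theta=hy$, and let $v_t=(\zeta_t-\zeta^\theta(th))/h$.

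The field $X$ is affine in $a$, and $a_t$ is the average of $a^\theta$ over step $t$. So the points $\zeta^\theta(th)$ satisfy Eq. \ref{eq:zeta} up to $O(h^2)$, and Gronwall's inequality gives $v_t=O(1)$. On a step that contains no $\theta_i$, Taylor's theorem then gives
\[
v_{t+1}=v_t+h\bigl(\partial_\zeta X\,v_t+Y|_{h=0}-\half\partial_\zeta X\,X\bigr)+O(h^2),
\]
with the coefficients evaluated at $(\zeta^\theta(th),a_t)$. On the boundedly many other steps, the same equation holds with remainder $O(h)$. Thus the remainders sum to $O(h)$. Writing $v=(v^x,v^G)$, the boundary conditions are $v_0^x=0$ and $v_F^G=\nabla^2\phi(x^\theta(T))v_F^x+O(h)$.

Let $\eta$ solve the linear problem
\[
\dot\eta=\partial_\zeta X\,\eta+Y|_{h=0}-\half\partial_\zeta X\,X,\qquad
\eta^x(0)=0,\qquad \eta^G(T)=\nabla^2\phi\;\eta^x(T),
\]
with coefficients evaluated along $(\zeta^*,a^*)$. The equation for $\eta^x$ does not involve $\eta^G$, so there is a unique solution, found by integrating forwards and then backwards. It is Lipschitz in time and continuous in $x_0$. The two sets of coefficients are bounded, and differ by $O(h+|\theta-\tau|)$ in $L^1$. Gronwall's inequality, used in the same order, gives
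\begin{equation}\label{eq:err}
\zeta_t=\zeta^\theta(th)+h\,\eta(th)+O(h^2+h|\theta-\tau|).
\end{equation}

{\noindent\bf The location of a LET.} Let $a[y]$ be a nearby LET. Integrating $a[y]-a^*$ over $I_i$ shows that $2|\theta_i-\tau_i|\le\rho$. By Eq. \ref{eq:label}, $S_t^{j_i}$ vanishes or changes sign within one step of $y_i$. Consecutive values differ by $O(h)$, so $S_t^{j_i}=O(h)$ there. Equations \ref{eq:gradW}, \ref{eq:S} and \ref{eq:err} now give $\nabla W(\theta)=O(h)$. For small $\rho$, (E3) implies $|\theta-\tau|=O(|\nabla W(\theta)|)$. Hence $\theta-\tau=O(h)$, which is the first claim of the lemma.

{\noindent\bf The expansion.} Now take any staircase with $\theta-\tau=O(h)$, and any step with $th-\tau_i=O(h)$. Between the times $\theta_i$ and $th$ we have $\zeta^\theta=\zeta^*(\tau_i)+O(h)$. Since $\dot\sigma_{j_i}$ does not depend on $a^{j_i}$, it follows that $2\eps_i\dot\sigma_{j_i}=-d_i+O(h)$ there. By Eq. \ref{eq:gradW},
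\begin{align*}
2\eps_i\sigma_{j_i}(\zeta^\theta(th))
&=-\bigl(H(\theta-\tau)\bigr)_i-d_i(th-\theta_i)+O(h^2)\\
&=(H\tau-K\theta)_i-d_i\,th+O(h^2).
\end{align*}
Substituting Eq. \ref{eq:err} into Eq. \ref{eq:S} therefore gives
\[
\Gamma_{i,t}(y)=(H\tau/h-Ky)_i-d_it+\mu_i+O(h),
\]
where
\[
\mu_i=2\eps_i\bigl(\nabla\sigma_{j_i}(\zeta^*(\tau_i))\cdot\eta(\tau_i)+\nu_{j_i}(\zeta^*(\tau_i),a^*(\tau_i),0)\bigr).
\]
We have replaced $a_t$ by $a^*(\tau_i)$ in $\nu_{j_i}$, which is valid because they differ only in component $j_i$. Defining $\beta$ by $(H\beta)_i=\mu_i+d_i/2$ gives Eq. \ref{eq:exp}.

{\noindent\bf The derivative.} On a unit cube of the integer lattice, $a[y]$ is affine in $y$, and only $k$ of its steps vary. Every derivative of $f$ that involves $a$ is $O(h)$. Differentiate the recursions for $x_t$ and $G_t$ once and then twice with respect to $y$. Gronwall's inequality shows that the first and second derivatives of $\zeta_t$ are $O(h)$. By Eq. \ref{eq:S}, the second derivatives of $\Gamma_{i,t}$ are then $O(1)$.

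So the remainder in Eq. \ref{eq:exp} is $O(h)$ on the cube and has bounded second derivatives. A one-sided difference quotient of length $\sqrt h$, taken inside the cube, shows that its first derivatives are $O(\sqrt h)$. \BlackBox

\end{document}
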